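```latex
\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\tf}{\tilde f}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\dist}{\mathrm{dist}}

\title{Inexact Proximal Hessian-Damped Methods:\\
Zero-Sum Games in $\tO(nd+\min\{n,d\}^{3/2}/\epsilon)$ Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize the sum of $n$ quasi-self-concordant losses of linear predictors in $\R^d$ and a convex regularizer with a cheap proximal step, and we count every real arithmetic operation. We give a randomized accelerated method that samples its gradient according to an inexact Hessian and damps its iterates on all time scales. In the Euclidean norm, or in an $\ell_p$ norm equivalent to $\ell_1$, and for data of dual norm at most one, it reaches accuracy $\epsilon$ in time $\tO(nd+d^{3/2}D\sqrt{1+\Lambda/\epsilon})$. Here $D$ is a given bound on the radius of a sublevel set containing the starting point, and $\Lambda$ is a given bound on the total curvature of the losses \emph{at the minimizer}. No global smoothness constant appears, so the result applies to maxima as well as to averages. In particular, an $\epsilon$-equilibrium of an $n\times d$ zero-sum game with entries in $[-1,1]$ can be computed with high probability in time $\tO(nd+\min\{n,d\}^{3/2}/\epsilon)$. The second term is smaller than that of variance reduction by the full aspect ratio $\max\{n,d\}/\min\{n,d\}$. For $n\ge d$ the same bound holds for maximum-margin classification of points in the unit ball. Lowering the exponent $3/2$ would give a solver for dense linear systems that beats the conjugate gradient bound.
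\end{abstract}

\section{Introduction}
We consider the composite problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\Big\{F(x)\overset{\rm def}{=}\sum_{i=1}^n\phi_i(\ip{a_i}{x})+h(x)\Big\},
\end{equation}
where the $\phi_i$ are convex scalar losses, the $a_i$ are the rows of a dense matrix $A$, and $h$ is convex and possibly nonsmooth. Second-order methods such as the cubic regularized Newton method \cite{NP06} need fewer iterations than first-order methods. Song, Liu and Jiang \cite{SLJ19} asked whether this advantage survives in the \emph{overall} complexity, when the gradient, the Hessian and the subproblem are all treated inexactly. Their benchmark for finite sums is accelerated variance reduction \cite{All17}.

The comparison in \cite{SLJ19} assumes that each subproblem costs only logarithmically many Hessian-vector products. This cannot hold uniformly: for a quadratic objective the subproblem is the whole problem, and polynomial lower bounds apply \cite{CD18}. It remains to understand what curvature information can gain when all the work is counted.

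For problem \eqref{eq:prob} we show that it gains two things. First, the number of samples enters the running time only through the time $\tO(nd)$ to read the data. Second, the global smoothness constant is replaced by the curvature at the minimizer. Together they reach problems that are not averages at all. The soft maximum of $n$ linear functions can be written as a sum of exponentials. This sum has no global smoothness constant, but its total curvature at the minimizer does not depend on $n$. We thereby obtain a faster algorithm for matrix games, in which \emph{the larger dimension of the game costs no more than reading the matrix}, up to logarithmic factors.

The method solves no Newton system. It uses the Hessian to decide which rows to look at, and to damp the iterates so that few rows need attention. Section \ref{sec:result} describes earlier work and our results under three headings:
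\begin{itemize}
\item the overall complexity for finite sums;
\item the overall complexity for matrix games;
\item the mechanism that makes the inexact gradient cheap.
\end{itemize}
Section \ref{sec:inexact} constructs the inexact gradient and Hessian, Section \ref{sec:acc} gives the accelerated method, and Section \ref{sec:games} treats matrix games and their subsolver. All proofs are in the appendices.

\section{Related Work and Main Results}\label{sec:result}
We begin with notation. We write $\|\cdot\|$ for a norm on $\R^d$, $\|\cdot\|_*$ for its dual, and $\cS_d$ for the probability simplex. The Bregman divergence of $\varphi$ is $B_\varphi(x,y)=\varphi(x)-\varphi(y)-\ip{\nabla\varphi(y)}{x-y}$. We assume that $F$ has a minimizer $x^*$, put $F^*=F(x^*)$, and call $x$ $\epsilon$-accurate if $F(x)-F^*\le\epsilon$. Time means the number of operations on real numbers, including elementary functions and random draws. The symbol $\tO$ hides polylogarithmic factors in the problem parameters, the accuracy and the failure probability. The letter $C$ denotes absolute constants that may change from line to line.

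\begin{assumption}[Norm]\label{ass:norm}
The function $r(v)=\frac12\|v\|^2$ is differentiable and $1/\beta$-strongly convex with respect to $\|\cdot\|$, where $\beta\ge1$. Evaluating $\nabla r$ takes time $\tO(d)$.
\end{assumption}
For $\ell_p$ with $1<p\le2$ we have $\beta=1/(p-1)$ \cite{BCL94}. So $\beta=1$ in the Euclidean case, and $\beta=\mathcal O(\log d)$ for a norm within a constant factor of $\ell_1$.

\begin{assumption}[Losses]\label{ass:loss}
For every $i$, $\|a_i\|_*\le1$, and $\phi_i\in C^3(\R)$ satisfies $|\phi_i'''|\le\phi_i''$. Evaluating $\phi_i,\phi_i',\phi_i''$ takes constant time.
\end{assumption}
This relative version of a Lipschitz Hessian is called quasi-self-concordance \cite{Bac10,CJJ20}. It covers the squared, logistic, Poisson and exponential losses with arbitrary positive weights.

\begin{assumption}[Subsolver]\label{ass:sub}
The function $h$ is closed, proper and convex, and can be evaluated in time $\tO(d)$. Given $c\in\operatorname{dom}h$, $g\in\R^d$ and $L,\varepsilon>0$, a deterministic subsolver finds in time $\tO(d)$ a point $x$ with
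\begin{equation}\label{eq:sub}
\ip{g+L\nabla r(x-c)}{x-u}+h(x)-h(u)\le\varepsilon\qquad\text{for all }u\in\operatorname{dom}h.
\end{equation}
\end{assumption}
With $\varepsilon=0$, this says that $x$ minimizes $\ip gx+\frac L2\|x-c\|^2+h(x)$. The subproblem contains no data. We verify the assumption for both classes of games below.

\subsection{Overall complexity in the finite-sum setting}
The number of second-order \emph{oracle calls} needed for convex finite sums has recently been studied in \cite{TK26,ZCLZ26}. That count leaves out the linear algebra. For running time, the standard comparison is Katyusha \cite{All17}, which is nearly optimal for black-box components in high dimension \cite{WS16}.

Agarwal et al.\ \cite{AKK17} replaced the factor $\sqrt n$ in its bound by $\sqrt d$ for least squares. Their extension to other losses assumes $1/M\le\phi_i''\le M$, has no regularizer, and loses powers of $M$. Interior point methods solve tall dense instances to high accuracy in time $\tO(nd+d^6\sqrt n)$, given barriers for the losses \cite{LPT25}.

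Table \ref{tb:sum} shows our bounds, which are Theorems \ref{thm:convex} and \ref{thm:strong}. In the table,
\[
\bar L=\sum_i\sup_u\phi_i''(u),\qquad \Lambda\ge\sum_i\phi_i''(\ip{a_i}{x^*}),\qquad \Delta\ge F(x_0)-F^*,
\]
and $D$ bounds the distance to $x^*$ on the set $\{F\le F^*+\Delta\}$. The algorithm is given $\Lambda$, $\Delta$, and $D$ or $\sigma$. One may always take $\Lambda\le\bar L$, and $\bar L$ is infinite for the Poisson and exponential losses. In a general norm our bounds are multiplied by $\beta^{3/2}$.

\begin{table}[ht]
\centering\small
\caption{Running time for \eqref{eq:prob} in the Euclidean norm, up to logarithmic factors. The last row needs Assumption \ref{ass:loss}; the other rows need $\bar L<\infty$.}\label{tb:sum}
\medskip
\begin{tabular}{lll}
\toprule
Method & Convex & $\sigma$-strongly convex\\
\midrule
Accelerated proximal gradient & $nd+ndD\sqrt{\bar L/\epsilon}$ & $nd+nd\sqrt{\bar L/\sigma}$\\
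Katyusha \cite{All17} & $nd+d\sqrt n\,D\sqrt{\bar L/\epsilon}$ & $nd+d\sqrt n\sqrt{\bar L/\sigma}$\\
\textbf{This paper} & $nd+d^{3/2}D\sqrt{1+\Lambda/\epsilon}$ & $nd+d^{3/2}\sqrt{(\Lambda+\Delta)/\sigma}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Overall complexity in the matrix game setting}
A matrix game over a compact convex set $X$ is
\begin{equation}\label{eq:game}
\min_{x\in X}\max_{\mu\in\cS_n}\ip{\mu}{Ax-b}.
\end{equation}
An $\epsilon$-equilibrium is a pair $(x,\mu)$ with duality gap at most $\epsilon$. In a zero-sum game, $X=\cS_d$, $b=0$ and $|A_{ij}|\le1$. In maximum-margin classification, $X$ is the Euclidean unit ball, $b=0$ and $\|a_i\|_2\le1$.

\begin{table}[ht]
\centering\small
\caption{Running time for dense zero-sum and maximum-margin games with $n\ge d$, up to logarithmic factors.}\label{tb:game}
\medskip
\begin{tabular}{ll}
\toprule
Method & Time\\
\midrule
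Smoothing, mirror prox \cite{Nes05,Nem04} & $nd/\epsilon$\\
Sampling \cite{GK95,CHW12} & $n/\epsilon^2$\\
Variance reduction \cite{CJST19} & $nd+n\sqrt d/\epsilon$\\
Ball acceleration \cite{CJJS24} & $nd+n(d/\epsilon)^{2/3}+d/\epsilon^2$\\
Interior point, zero-sum case \cite{BLL21} & $nd+d^{5/2}$\\
\textbf{This paper} & $nd+d^{3/2}/\epsilon$\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{tb:game} compares Corollaries \ref{cor:zero} and \ref{cor:margin} with the best bounds known to us. The earlier bounds are nearly linear when $\epsilon\ge d^{-1/2}$ or $n\ge d^{3/2}$. Ours is nearly linear whenever $\epsilon\ge\sqrt d/n$. For example, let $n=d^{5/4}$ and $\epsilon=d^{-3/4}$. Then our bound is the input size $d^{9/4}$, and every other entry of the table is at least $d^{5/2}$. So is the time of linear programming by fast multiplication of $n\times n$ matrices \cite{CLS19}. A separate line of work reduces the number of full matrix-vector products \cite{KOS25,KOS26}, each of which costs $nd$ on dense data.

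We obtain no improvement for square games, we do not exploit sparsity, and interior point methods are at least as fast for zero-sum games when $\epsilon\le1/d$. Proposition \ref{prop:linear} explains the first limitation: for square games, $d^{3/2}/\epsilon$ corresponds to the cost of conjugate gradients.

\subsection{Efficient inexact gradients from multilevel damping}
The method has three ingredients.
\begin{enumerate}
\item We modify each loss slightly so that it has some curvature everywhere, as a barrier would. The Bregman divergence then controls how far each row has moved relative to its own local scale.
\item We keep one snapshot for each time scale $2^j$ and add a damping force for each snapshot. Replacing a snapshot releases energy proportional to the divergence travelled since it was taken. The initial gap therefore bounds the total squared movement on all time scales at once, and the rate remains accelerated.
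\item We sample rows in proportion to their squared movement. On long time scales the sampling error is absorbed by the curvature, at a price proportional to $d$. On short time scales it is absorbed by the inertia of the iterates. The two prices balance at windows of $\sqrt d$ iterations.
\end{enumerate}

Several parts have clear precedents. Hessian-driven damping is due to \cite{AABR02}, and non-Euclidean kinetic energies are used in \cite{MPT18}. Nested snapshots appear in \cite{ZXG18} and randomly refreshed ones in \cite{KHR20}. Using sketches to find and sample the rows that move comes from robust interior point methods \cite{BLSS20,BLL21}, where short steps keep the movement small. We also use a reweighting theorem of \cite{CLM15} and the dual extraction scheme of \cite{CJOS25}. Our contribution is an accelerated trajectory with small movement, and an error analysis that works along it in non-Euclidean norms and with unbounded curvature.

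\section{The inexact gradient and the inexact Hessian}\label{sec:inexact}
The method is a sequence of runs, each of which reduces the gap by a constant factor. A run receives the following data.

\begin{assumption}\label{ass:data}
We are given $x_0$ and positive numbers $\Delta,\Lambda,D$ such that $F(x_0)-F^*\le\Delta$, $\sum_i\phi_i''(\ip{a_i}{x^*})\le\Lambda$, and $\|x-x^*\|\le D$ whenever $F(x)-F^*\le\Delta$.
\end{assumption}

Let $C_1\ge8$ and $C_2\ge1$ be large absolute constants. No constant $C$ below depends on them. Set
\begin{equation}\label{eq:par}
\begin{gathered}
\kappa=1+\beta D^2\Big(1+\frac\Lambda\Delta\Big),\qquad J=\lceil\log_2(C_1\sqrt\kappa)\rceil,\qquad T=2^J,\\
\gamma=\frac1{J+1},\qquad\lambda_j=2^{-j},\qquad\theta^2=\min\Big\{\frac{\gamma^2}{900},\frac n{T\sqrt d}\Big\}.
\end{gathered}
\end{equation}
Multiplying $F,\Delta,\Lambda$ by a common factor preserves the assumptions and \eqref{eq:par}. We choose this factor so that $\Delta$ has the value below, and then define $W$ and $L$:
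\begin{equation}\label{eq:scale}
\Delta=C_2\beta\gamma^{-5}n,\qquad W=10^7(\Lambda+\Delta),\qquad L=200\beta W.
\end{equation}
We make no attempt to optimize constants or logarithms.

\begin{lemma}[Modified losses]\label{lem:smooth}
Let $\phi$ satisfy Assumption \ref{ass:loss} and let $u_0\in\R$. There are a convex function $\psi$ with locally Lipschitz derivative and a locally Lipschitz function $w>0$ such that:
\begin{enumerate}
\item[(a)] $\psi\ge\phi-50/\gamma$ everywhere, and $\psi(u)\le\phi(u)+50/\gamma$ if $|u-u_0|\le T$;
\item[(b)] $w\le1+\phi''$, and $w/6\le\psi''\le23w$ almost everywhere;
\item[(c)] $\ln w$ is $8$-Lipschitz and $w^{-1/2}$ is $4$-Lipschitz;
\item[(d)] $\psi'(u)$ and $w(u)$ can be computed in time $\mathcal O(J)$.
\end{enumerate}
\end{lemma}

Apply the lemma to each $\phi_i$ with $u_0=\ip{a_i}{x_0}$. Write
\[
\tf(x)=\sum_i\psi_i(\ip{a_i}x),\qquad B=B_{\tf},\qquad w_i(x)=w_i(\ip{a_i}x).
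\]
The inexact Hessian is $\sum_i\bar w_ia_ia_i^\top$, where the stored weights $\bar w_i$ approximate the $w_i$. It is never formed. Algorithm \ref{alg:update} moves an inexact gradient $g$ and the weights $\bar w$ from a point $z$ to a point $y$.

\begin{algorithm}[ht]
\caption{Update of the inexact gradient and Hessian}\label{alg:update}
\begin{algorithmic}[1]
\STATE Input: a point $y$, a level $0\le\ell<J$, and a snapshot $(z,g,\bar w)$
\STATE Form $S$ by including each $i$ independently with probability
\[
\pi_i=\min\Big\{1,\ \theta^{-2}\Big(\bar w_i\ip{a_i}{y-z}^2+\frac{1+n\bar w_i/W}{T\lambda_\ell}\Big)\Big\}
\]
\STATE Set $g^+=g+\sum_{i\in S}\pi_i^{-1}\big(\psi_i'(\ip{a_i}y)-\psi_i'(\ip{a_i}z)\big)a_i$
\STATE Set $\bar w_i^+=w_i(y)$ for $i\in S$ and $\bar w_i^+=\bar w_i$ otherwise; return $(g^+,\bar w^+)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:update}
Suppose that $\frac12\le\bar w_i/w_i(z)\le2$ for all $i$. Let $e=g^+-g-\nabla\tf(y)+\nabla\tf(z)$.
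\begin{enumerate}
\item[(a)] For all $i$, $|\ln(\bar w_i^+/w_i(y))|\le|\ln(\bar w_i/w_i(z))|+\gamma/2$.
\item[(b)] If $\sum_iw_i(z)\le W$, then for every $x$,
\[
\textstyle\sum_i\pi_i\le C\theta^{-2}\big(B(x,y)+B(x,z)+n/(T\lambda_\ell)\big).
\]
\item[(c)] If $\sum_iw_i(y)\le W$ and $c\in[1,2]$, there are functions $e',e''$ and $\eta\ge0$ of $S$ such that $ce=e'+e''$, $\E e'=\E e''=0$, and
\[
|\ip{e'}{x-y}|\le\frac\gamma2B(x,y)+\eta\quad\text{for all }x,\qquad
\E\Big[\eta+\frac{64\beta\|e''\|_*^2}{\gamma L\lambda_\ell^2}\Big]\le\frac{C\beta\gamma^{-4}n}{T\lambda_\ell}.
\]
\end{enumerate}
\end{lemma}

The splitting in (c) is used only in the analysis. The set $S$ can be drawn without computing all the $\pi_i$.

\begin{lemma}[Sampler]\label{lem:sampler}
There is a data structure that is initialized in time $\tO(nd)$, changes one weight $\bar w_i$ in time $\tO(d)$, and draws the set $S$ in the following sense. A procedure that makes at most $T$ adaptive draws can be coupled with the same procedure using exact draws, so that the two agree until a failure occurs. A failure occurs with probability at most $0.01$. Each draw before a failure has conditional expected cost $\tO(d)(1+\sum_i\pi_i)$.
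\end{lemma}

\section{The accelerated inexact proximal Hessian-damped method}\label{sec:acc}

\begin{algorithm}[ht]
\caption{Accelerated inexact proximal Hessian-damped method (one run)}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $x_{-1}=x_0$ and $m_0=\dots=m_J=0$; all levels $0,\dots,J$ are inactive
\FOR{$t=0,\dots,T-1$}
\STATE Set $v_t=x_t-x_{t-1}$ and $y_t=x_t+v_t$
\STATE Draw $\ell\in\{0,\dots,J\}$ with $\Pr(\ell\ge j)=\lambda_j$, independently of the past
\STATE If $\ell<J$ and level $\ell+1$ is active, get $(g,\bar w)$ from Algorithm \ref{alg:update} with input $y_t$, $\ell$ and $(z_{\ell+1},g_{\ell+1},\bar w^{\ell+1})$. Otherwise make a \emph{full pass}: $g=\nabla\tf(y_t)$ and $\bar w_i=w_i(y_t)$ for all $i$
\STATE Set $m=\big(\nabla r(v_t)+\gamma\sum_{j\le\ell}m_j\big)\big/\big(1+\gamma(\ell+1)\big)$
\STATE \emph{Reset} each level $j\le\ell$: make it active and set $(z_j,g_j,\bar w^j,m_j)=(y_t,g,\bar w,m)$
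\STATE Set $G_t=g+\gamma\sum_{j\text{ active}}(g-g_j)$
\STATE Get $x_{t+1}$ from the subsolver \eqref{eq:sub} with center $x_t$, linear term $G_t-Lm$ and tolerance $n/T$
\ENDFOR
\STATE Return $\frac1T\sum_{t=1}^Tx_t$
\end{algorithmic}
\end{algorithm}

In Algorithm \ref{alg:main}, the difference $g-g_j$ approximates the Hessian times the displacement over the last $2^j$ or so iterations. So line 8 is Hessian damping on every time scale. Line 6 averages the current momentum with stored ones. It conserves total momentum and dissipates energy when the velocity has changed.

The key lemma bounds the movement and the gap together. With the snapshots as they stand after iteration $t$, define
\[
\cD_t=\frac12\Big(B(x_{t+1},y_{t+1})+\gamma\sum_{j\text{ active}}\lambda_jB(x_{t+1},z_j)\Big).
\]

\begin{lemma}\label{lem:key}
Suppose that Assumptions \ref{ass:norm}--\ref{ass:data} hold and that the sets $S$ are drawn exactly. There is a stopping time $\tau\le T$ with $\Pr(\tau<T)\le0.01$ such that $\sum_iw_i(y_t)\le W$ for all $t\le\tau$, and
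\[
\E\sum_{t<\tau}\cD_t\le2\Delta,\qquad \E\,\frac1T\sum_{t=1}^\tau\big(F(x_t)-F^*\big)\le0.95\Delta.
\]
\end{lemma}

\begin{theorem}[One run]\label{thm:run}
Suppose that Assumptions \ref{ass:norm}--\ref{ass:data} hold. Run Algorithm \ref{alg:main} with the sampler of Lemma \ref{lem:sampler}, and abort it, returning $x_0$, if it exceeds a suitable time budget of $\tO(\beta d(n+\sqrt{d\kappa}))$. Then its output is $0.99\Delta$-accurate with probability at least $0.01$.
\end{theorem}

Repeating and restarting gives the overall complexity.

\begin{theorem}[The convex case]\label{thm:convex}
Under Assumptions \ref{ass:norm}--\ref{ass:data}, an $\epsilon$-accurate solution of \eqref{eq:prob} can be found with probability $1-\delta$ in time
\[
\tO\Big(\beta^{3/2}\big(nd+d^{3/2}D\sqrt{1+\Lambda/\epsilon}\,\big)\Big).
\]
\end{theorem}

\begin{theorem}[The strongly convex case]\label{thm:strong}
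Suppose that Assumptions \ref{ass:norm}--\ref{ass:sub} hold, that $x_0,\Delta,\Lambda$ are given as in Assumption \ref{ass:data}, and that $F(x)-F^*\ge\frac\sigma2\|x-x^*\|^2$ for all $x$ and a given $\sigma>0$. Then an $\epsilon$-accurate solution can be found with probability $1-\delta$ in time
\[
\tO\Big(\beta^{3/2}\big(nd+d^{3/2}\sqrt{(\Lambda+\Delta)/\sigma}\,\big)\Big).
\]
\end{theorem}

\section{Matrix games and their subsolver}\label{sec:games}
A soft maximum at temperature $N$ has $\Lambda=N$ and $D=\mathcal O(1/N)$, whatever the number of rows. This leads to the following theorem.

\begin{theorem}\label{thm:game}
Suppose that Assumption \ref{ass:norm} holds. Let $X$ be a compact convex subset of the unit ball whose indicator satisfies Assumption \ref{ass:sub}, and let a point of $X$ be given. If $\|a_i\|_*\le1$ and $|b_i|\le1$ for all $i$, then an $\epsilon$-equilibrium of \eqref{eq:game} can be found with probability $1-\delta$ in time $\tO(\beta^{3/2}(nd+d^{3/2}/\epsilon))$.
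\end{theorem}

For the Euclidean ball the subsolver is a projection. For the simplex we use the next lemma.

\begin{lemma}\label{lem:simplex}
Let $q=3+\lceil\ln d\rceil$ and $p=q/(q-1)$. In the $\ell_p$ norm, the indicator of $\cS_d$ satisfies Assumption \ref{ass:sub}.
\end{lemma}

\begin{corollary}[Zero-sum games]\label{cor:zero}
For $A\in[-1,1]^{n\times d}$, an $\epsilon$-equilibrium of the zero-sum game with matrix $A$ can be found with probability $1-\delta$ in time
\[
\tO\big(nd+\min\{n,d\}^{3/2}/\epsilon\big).
\]
\end{corollary}

\begin{corollary}[Maximum margin]\label{cor:margin}
Let $\|a_i\|_2\le1$ for all $i$. A point of the Euclidean unit ball that maximizes $\min_i\ip{a_i}x$ up to additive error $\epsilon$, together with a dual certificate, can be found with probability $1-\delta$ in time $\tO(nd+d^{3/2}/\epsilon)$.
\end{corollary}

The second term is tied to a basic problem of linear algebra.

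\begin{proposition}\label{prop:linear}
Let $d\ge2$ be a power of two, let $M\in\R^{d\times d}$ have singular values in $[1/K,1]$, and let $b\in\R^d$. With high probability, finding $x$ with $\|Mx-b\|_2\le\frac12\|b\|_2$ reduces in time $\tO(d^2)$ to one $2d\times2d$ zero-sum game with $1/\epsilon=\mathcal O(K\sqrt{d\log d})$.
\end{proposition}

With iterative refinement, Corollary \ref{cor:zero} thus solves such systems in time $\tO(d^2K)$, which is the bound of conjugate gradients on the normal equations. A bound $\tO(nd+\min\{n,d\}^{3/2-c}/\epsilon)$ with $c>0$ would solve all dense systems of condition number $d^c$ in nearly linear time. We know of no such solver. This is a barrier to improvement and not an unconditional lower bound.

\begin{thebibliography}{99}\small
\bibitem{AKK17} N. Agarwal, S. Kakade, R. Kidambi, Y. T. Lee, P. Netrapalli, A. Sidford. Leverage score sampling for faster accelerated regression and ERM. arXiv:1711.08426, 2017.
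\bibitem{AC09} N. Ailon, B. Chazelle. The fast Johnson--Lindenstrauss transform and approximate nearest neighbors. \emph{SIAM J. Comput.}, 2009.
\bibitem{All17} Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. \emph{STOC}, 2017.
\bibitem{AABR02} F. Alvarez, H. Attouch, J. Bolte, P. Redont. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. \emph{J. Math. Pures Appl.}, 2002.
\bibitem{Bac10} F. Bach. Self-concordant analysis for logistic regression. \emph{Electron. J. Stat.}, 2010.
\bibitem{BCL94} K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.}, 1994.
\bibitem{BLL21} J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. \emph{STOC}, 2021.
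\bibitem{BLSS20} J. van den Brand, Y. T. Lee, A. Sidford, Z. Song. Solving tall dense linear programs in nearly linear time. \emph{STOC}, 2020.
\bibitem{CD18} Y. Carmon, J. Duchi. Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. \emph{NeurIPS}, 2018.
\bibitem{CJJ20} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. \emph{NeurIPS}, 2020.
\bibitem{CJJS24} Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. \emph{SODA}, 2024.
\bibitem{CJOS25} Y. Carmon, A. Jambulapati, L. O'Carroll, A. Sidford. Extracting dual solutions via primal optimizers. \emph{ITCS}, 2025.
\bibitem{CJST19} Y. Carmon, Y. Jin, A. Sidford, K. Tian. Variance reduction for matrix games. \emph{NeurIPS}, 2019.
\bibitem{CHW12} K. Clarkson, E. Hazan, D. Woodruff. Sublinear optimization for machine learning. \emph{J. ACM}, 2012.
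\bibitem{CLM15} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
\bibitem{CLS19} M. B. Cohen, Y. T. Lee, Z. Song. Solving linear programs in the current matrix multiplication time. \emph{STOC}, 2019.
\bibitem{GK95} M. Grigoriadis, L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. \emph{Oper. Res. Lett.}, 1995.
\bibitem{KOS25} I. Karmarkar, L. O'Carroll, A. Sidford. Solving zero-sum games with fewer matrix-vector products. \emph{FOCS}, 2025.
\bibitem{KOS26} I. Karmarkar, L. O'Carroll, A. Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026.
\bibitem{KHR20} D. Kovalev, S. Horv\'ath, P. Richt\'arik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. \emph{ALT}, 2020.
\bibitem{LPT25} Y. P. Liu, R. Peng, C. Tang, A. Weng, J. Yang. Adaptive matrix sparsification and applications to empirical risk minimization. arXiv:2512.02003, 2025.
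\bibitem{MPT18} C. Maddison, D. Paulin, Y. W. Teh, B. O'Donoghue, A. Doucet. Hamiltonian descent methods. arXiv:1809.05042, 2018.
\bibitem{Nem04} A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.}, 2004.
\bibitem{Nes05} Y. Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.}, 2005.
\bibitem{NP06} Y. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.}, 2006.
\bibitem{SLJ19} C. Song, J. Liu, Y. Jiang. Inexact proximal cubic regularized Newton methods for convex optimization. arXiv:1902.02388, 2019.
\bibitem{TK26} A. Tsedenov, D. Kovalev. An optimal second-order algorithm for finite-sum optimization under average smoothness and convexity. arXiv:2610.10495, 2026.
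\bibitem{WS16} B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{ZCLZ26} X. Zhang, L. Chen, Z. Li, J. Zhang. Near-optimal second-order convex finite-sum optimization under individual smoothness. arXiv:2610.42040, 2026.
\bibitem{ZXG18} D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. \emph{NeurIPS}, 2018.
\end{thebibliography}

\appendix
\section{Some technical results}

\begin{lemma}\label{lem:norm}
Under Assumption \ref{ass:norm}, $\nabla r$ is a bijection with $\|\nabla r(u)\|_*=\|u\|$ and $\ip{\nabla r(u)}u=\|u\|^2$, and
\begin{equation}\label{eq:N}
\tfrac12\|u\|^2+\tfrac12\|v\|^2-\ip{\nabla r(u)}v\ge\tfrac1{2\beta}\|u-v\|^2.
\end{equation}
Independent centered random vectors $Y_i$ satisfy $\E\|\sum_iY_i\|_*^2\le\beta\sum_i\E\|Y_i\|_*^2$.
\end{lemma}
\begin{proof}
The conjugate of $r$ is $\frac12\|\cdot\|_*^2$, and it is $\beta$-smooth. The first claims are the equality case of Fenchel's inequality, and \eqref{eq:N} restates strong convexity. For the last claim, add the $Y_i$ one at a time and use smoothness.
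\end{proof}

\begin{lemma}[{\cite[Theorem 2]{CLM15}}]\label{lem:reweight}
Let $M\in\R^{n\times d}$ and $\alpha_1,\dots,\alpha_n>0$. There is $\upsilon\in[0,1]^n$ such that $\sum_{i:\upsilon_i\ne1}\alpha_i\le d$ and the orthogonal projector $P$ onto the column space of $\operatorname{diag}(\upsilon)M$ satisfies $P_{ii}\le\alpha_i$ for all $i$.
\end{lemma}

\begin{lemma}\label{lem:curv}
For all $x\in\operatorname{dom}h$, $\sum_i\phi_i''(\ip{a_i}x)\le3\Lambda+4(F(x)-F^*)$.
\end{lemma}
\begin{proof}
Assumption \ref{ass:loss} gives $\phi''(u)\le e^{|u-v|}\phi''(v)$. If $|u-u^*|\le1$, then $\phi''(u)\le3\phi''(u^*)$. Otherwise
\[
B_\phi(u,u^*)\ge\phi''(u)\int_0^1se^{-s}\,ds\ge\phi''(u)/4.
\]
By the optimality of $x^*$, $\sum_iB_{\phi_i}(\ip{a_i}x,\ip{a_i}{x^*})\le F(x)-F^*$.
\end{proof}

\begin{lemma}\label{lem:breg}
Let $\psi,w$ be as in Lemma \ref{lem:smooth}. There is an absolute constant $c_0\in(0,1)$ such that for all real $x,y,z$, with $\varrho=\sqrt{w(y)}\,|x-y|$,
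\begin{gather}
B_\psi(x,y)\ge c_0\min\big\{\varrho^2,\sqrt{1+w(y)}\,\varrho\big\},\label{eq:huber}\\
\min\{1,w(z)(y-z)^2\}\le C\big(B_\psi(x,y)+B_\psi(x,z)\big).\label{eq:tri}
\end{gather}
\end{lemma}
\begin{proof}
Let $s=\frac18\max\{1,w(y)^{-1/2}\}$. By Lemma \ref{lem:smooth}(c), $w\ge w(y)/3$ within distance $s$ of $y$. By Lemma \ref{lem:smooth}(b) and convexity,
\[
B_\psi(x,y)\ge\frac{w(y)}{36}\min\{|x-y|^2,\ s|x-y|\},
\]
which gives \eqref{eq:huber}.

If $\sqrt{w(y)}|x-y|$ or $\sqrt{w(z)}|x-z|$ exceeds $1/8$, one of the divergences in \eqref{eq:tri} is at least $c_0/64$. Otherwise $w(x),w(y),w(z)$ agree up to constant factors by Lemma \ref{lem:smooth}(c). Then \eqref{eq:tri} follows from \eqref{eq:huber} and the triangle inequality.
\end{proof}

\section{Proofs of the results in Section \ref{sec:inexact}}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
We spread the measure $\nu=\phi''(u)\,du$ over dyadic scales. Consider the half-open dyadic intervals $I$ of lengths $2^J,\dots,2,1$. From long to short, define
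\[
\vartheta_I=\min\Big\{1-\sum_{I'\supsetneq I}\vartheta_{I'},\ \frac1{|I|\,\nu(I)}\Big\},\qquad\nu_I=\vartheta_I\,\nu|_I,
\]
with $1/0=\infty$. The mass of $\nu_I$ is at most $1/|I|$, and we call $I$ \emph{full} if equality holds. An interval that is not full leaves nothing to its descendants. So all proper ancestors of an interval with $\nu_I\ne0$ are full.

For $\nu_I\neq0$, let $\nu_I'$ be the uniform measure on an interval of length $6|I|$ that has the same mass and barycenter as $\nu_I$. Put
\[
E_I(u)=\int(u-s)_+\,d(\nu_I'-\nu_I)(s),\qquad\psi(u)=\phi(u)+\sum_IE_I(u)+\frac{(u-u_0)^2}{2T^2}.
\]
Then $|E_I|\le6$, and $E_I(u)=0$ unless $\dist(u,I)\le3|I|$. At most eight intervals of each length satisfy this condition. This proves (a). Moreover
\[
\psi''=\vartheta\phi''+\sum_I\frac{d\nu_I'}{du}+T^{-2},\qquad\text{where }\vartheta(u)=1-\sum_{I\ni u}\vartheta_I\ge0.
\]
Define
\[
\rho(u)=\min\Big\{T,\ \min_{I\text{ full}}\max\{|I|,\dist(u,I)\}\Big\},\qquad w=\rho^{-2}+(\phi''-6)_+.
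\]
The function $\rho$ is $1$-Lipschitz with values in $[1,T]$. In particular $w\le1+\phi''$.

\emph{The spread part.} Suppose that $\nu_I'$ has positive density at $u$. Then $|I|=T$ or the parent of $I$ is full, so $|I|\ge\rho(u)/3$. The density is at most $1/(6|I|^2)$. Summing over eight intervals per length gives at most $16\rho^{-2}$, and $T^{-2}\le\rho^{-2}$.

For a lower bound, if $\rho(u)=T$ we use the term $T^{-2}$. Otherwise take a full interval that attains $\rho(u)$, and let $I$ be the longest dyadic interval containing it with $|I|\le\rho(u)$. Then $I$ is full, it also attains $\rho(u)$, and $\dist(u,I)\le\rho(u)<2|I|$. So $\nu_I'$ has density at least $1/(6\rho^2)$ at $u$.

\emph{The remaining part.} Every $I\ni u$ has $\nu(I)\ge\phi''(u)/3$. Hence $(1-\vartheta)\phi''\le\sum_{I\ni u}3/|I|\le6$. Also, $\vartheta(u)>0$ forces the unit interval containing $u$ to be full, and then $\rho(u)=1$. Therefore
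\[
(\phi''-6)_+\le\vartheta\phi''\le6\rho^{-2}+(\phi''-6)_+,
\]
which completes (b).

Where $\phi''>6$ we have $\rho=1$ and $\phi''\le6w$. Thus $1/\rho=\min\{1,\sqrt w\}$, and almost everywhere
\[
|w'|\le2\rho^{-3}+\phi''\mathbf 1_{\phi''>6}\le8w\min\{1,\sqrt w\}.
\]
This gives (c).

Only the $\mathcal O(J)$ intervals with $\dist(u,I)\le3|I|$ are needed for $\psi'(u)$ and $\rho(u)$, and this family is closed under taking parents. Masses and barycenters are determined by $\phi$ and $\phi'$ at the endpoints. This proves (d).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:update}]
Let $s_i=\ip{a_i}{y-z}$. If $\pi_i<1$, then $\sqrt{w_i(z)}|s_i|\le\sqrt2\,\theta\le\gamma/20$. By Lemma \ref{lem:smooth}(c), $w_i$ then stays within a factor $e^{\gamma/2}$ of $w_i(z)$ on the segment from $z$ to $y$. Every $i\notin S$ has $\pi_i<1$, so (a) follows. Part (b) follows from \eqref{eq:tri} and $\sum_i(1+n\bar w_i/W)\le3n$.

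For (c), write
\[
\lambda=\lambda_\ell,\qquad w_i=w_i(y),\qquad\omega_i=1+nw_i/W,\qquad\hat a_i=\sqrt{w_i}\,a_i,\qquad R=\theta^2\sqrt{T\lambda}.
\]
Then $\sum_i\omega_i\le2n$, $\omega_i\le1+w_i$, $\|\hat a_i\|_*^2\le w_i\le\omega_iW/n$, and $R\ge\theta^2$. We have $ce=\sum_iX_i\hat a_i$ with independent centered variables
\[
X_i=c\Big(\frac{\mathbf 1_{i\in S}}{\pi_i}-1\Big)\frac{\psi_i'(\ip{a_i}y)-\psi_i'(\ip{a_i}z)}{\sqrt{w_i}}.
\]
If $\pi_i=1$, then $X_i=0$. Otherwise the last fraction is at most $C\sqrt{w_i}|s_i|$ in absolute value, and $\pi_i\ge(w_is_i^2+\omega_i/(T\lambda))/(C\theta^2)$. Hence
\begin{equation}\label{eq:X}
\E X_i^2\le C\theta^2,\qquad|X_i|\le CR/\sqrt{\omega_i}.
\end{equation}
Since $64\beta/L\le1/W$, it suffices to show that
\begin{equation}\label{eq:goal}
\lambda\,\E\eta+\frac{\E\|e''\|_*^2}{\gamma W\lambda}\le\frac{C\beta\gamma^{-4}n}T.
\end{equation}

\emph{Case $\lambda\ge d^{-1/2}$.} Take $e'=0$ and $\eta=0$. Lemma \ref{lem:norm} gives $\E\|e''\|_*^2\le C\beta\theta^2W$. Now \eqref{eq:goal} follows from $\theta^2\sqrt d\le n/T$.

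\emph{Case $\lambda<d^{-1/2}$.} Apply Lemma \ref{lem:reweight} to the rows $\hat a_i$ with $\alpha_i=\alpha\omega_i$, where $\alpha$ is chosen below. Put $\xi=\operatorname{diag}(\upsilon)PX$. By the definition of $P$,
\[
ce=\sum_k\xi_k\hat a_k+\sum_i(1-\upsilon_i)X_i\hat a_i.
\]
We have $\E\|\xi\|_2^2\le C\theta^2\operatorname{tr}P\le C\theta^2d$. By Lemma \ref{lem:norm}, the second sum has mean squared dual norm at most
\[
C\beta\theta^2\frac Wn\sum_{\upsilon_i\ne1}\omega_i\le\frac{C\beta\theta^2Wd}{n\alpha}.
\]

Next, $|P_{ki}|\le\alpha\sqrt{\omega_k\omega_i}$ and $\sum_iP_{ki}^2\le\alpha\omega_k$. By \eqref{eq:X}, $\xi_k/\sqrt{\omega_k}$ is therefore a sum of independent centered terms, each bounded by $C\alpha R$, with total variance at most $C\alpha R$. Let $t_0=c_0\gamma/4$. By Bernstein's inequality we can choose $\alpha$ with $1/\alpha\le C\gamma^{-3}R$ so that
\[
\Pr\big(|\xi_k|>t\sqrt{\omega_k}\big)\le2T^{-2t/t_0}\qquad\text{for all }t\ge t_0.
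\]
Integrating gives $\E(|\xi_k|-t_0\sqrt{\omega_k})_+^2\le\omega_k/T^2$.

Clip $\xi_k$ to $[-t_0\sqrt{\omega_k},t_0\sqrt{\omega_k}]$, subtract the mean, and call the result $\tilde\xi_k$. Then
\[
|\tilde\xi_k|\le2t_0\sqrt{\omega_k},\qquad\E\tilde\xi_k^2\le\E\xi_k^2,\qquad\E(\xi_k-\tilde\xi_k)^2\le\omega_k/T^2.
\]
Define $e'=\sum_k\tilde\xi_k\hat a_k$, $e''=ce-e'$ and $\eta=\|\tilde\xi\|_2^2/(8t_0)$. Both vectors are centered. For $\varrho\ge0$,
\[
|\tilde\xi_k|\varrho\le2t_0\min\{\varrho^2,\sqrt{\omega_k}\varrho\}+\tilde\xi_k^2/(8t_0).
\]
Take $\varrho=|\ip{\hat a_k}{x-y}|$, sum over $k$ and use \eqref{eq:huber}. This gives the bound on $\ip{e'}{x-y}$.

Finally, $\lambda\E\eta\le C\gamma^{-1}\theta^2\sqrt d\le C\gamma^{-1}n/T$. By Cauchy--Schwarz, $\E\|\sum_k(\xi_k-\tilde\xi_k)\hat a_k\|_*^2\le2nW/T^2$. So
\[
\frac{\E\|e''\|_*^2}{\gamma W\lambda}\le C\beta\gamma^{-4}\,\frac{\theta^4d}{n}\cdot\frac{\sqrt{T\lambda}}\lambda+\frac{Cn}{\gamma\lambda T^2}.
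\]
Since $T\lambda\ge1$ and $\theta^4d\le n^2/T^2$, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sampler}]
Place the rows at the leaves of a binary tree of height at most $k=\lceil\log_2n\rceil+1$, and identify each node $I$ with its set of leaves. Draw a Gaussian Johnson--Lindenstrauss matrix with $\mathcal O(k^2\log(nT))$ rows and with columns $\Omega_1,\dots,\Omega_n$. At each node store $\sum_{i\in I}\sqrt{\bar w_i}\,\Omega_ia_i^\top$ and $\sum_{i\in I}\bar w_i$. This gives the stated initialization and update times.

Write $\pi_i=\min\{1,Q_i\}$ as in Algorithm \ref{alg:update}, and let $Q_I=\sum_{i\in I}Q_i$. In time $\tO(d)$ the stored data give an estimate $\tilde Q_I$ of $Q_I$. At a leaf we use the exact value. Call a draw a \emph{failure} if some $\tilde Q_I/Q_I$ lies outside $[e^{-1/k},e^{1/k}]$. Put
\[
A_I=\min\{1,\ e^{2\,\mathrm{height}(I)/k}\tilde Q_I\}.
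\]
If the draw is not a failure, then $A_{\{i\}}=\pi_i$ and $A_I\le e^3\sum_{i\in I}\pi_i$. Also $A_I\ge\min\{1,A'+A''\}$, where $A',A''$ are the values at the children of $I$.

Mark the root with probability $A_{\rm root}$. At a marked node $I$, mark both children, only the first, or only the second, with respective probabilities
\[
\frac{A'A''}{A_I},\qquad\frac{A'(1-A'')}{A_I},\qquad\frac{(1-A')A''}{A_I}.
\]
These sum to at most one. (If they do not, which can happen only in a failure, abort.) Unmarked nodes are not explored. Unconditionally, the two children are marked independently with probabilities $A'$ and $A''$. Expanding one node at a time shows that the marked leaves have exactly the law of $S$. The expected number of marked nodes is at most $e^3(k+1)\sum_i\pi_i$.

Thus, for each fixed Gaussian matrix, the two procedures can be coupled until the first failure. The queries of the exact procedure are independent of that matrix. The Johnson--Lindenstrauss lemma and a union bound over at most $2nT$ pairs of nodes and queries bound the failure probability by $0.01$.
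\end{proof}

\section{Proofs of the results in Section \ref{sec:acc}}

\begin{proof}[Proof of Lemma \ref{lem:key}]
For the analysis, execute lines 3--7 once more at $t=T$. The \emph{state at time $t$} is the state after line 7 of iteration $t$, and $\E_t$ is the expectation given the history up to this point. The history determines $x_{t+1}$, $v_{t+1}$ and $y_{t+1}$. The probability space is finite, so all expectations exist.

By Lemma \ref{lem:update}(a) and induction, $|\ln(\bar w_i^j/w_i(z_j))|\le(J-j)\gamma/2$ at every active level. So the standing hypothesis of Lemma \ref{lem:update} always holds.

\medskip\noindent\emph{Step 1: regular times.}
Define $\Gamma(x)=\tf(x)+h(x)-F^*+50n/\gamma$. Since $\|x_0-x^*\|\le D\le T$, Lemma \ref{lem:smooth}(a) gives
\begin{equation}\label{eq:Gamma}
\Gamma\ge F-F^*\ge0,\qquad\Gamma(x_0)\le\Delta+100n/\gamma,\qquad\Gamma(x^*)\le100n/\gamma.
\end{equation}
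Call $t$ \emph{regular} if
\[
\Gamma(x_t)+\tfrac L4\|v_t\|^2\le600\Delta.
\]
Time $0$ is regular. At a regular time $\|v_t\|<1$, and convexity of $F$ gives $\|x_t-x^*\|\le600D$. By Lemmas \ref{lem:curv} and \ref{lem:smooth}(b,c), every $x$ in the unit ball around $x_t$ satisfies
\[
\sum_iw_i(x)\le e^8(n+3\Lambda+2400\Delta)\le W.
\]
This ball contains $y_t$. Since $23W\le L/(8\beta)$,
\begin{equation}\label{eq:local}
B(x,y_t)\le\frac L{16\beta}\|x-y_t\|^2\qquad\text{whenever }\|x-x_t\|\le1.
\end{equation}

\medskip\noindent\emph{Step 2: the energy.}
Suppose that all times up to $t$ are regular. If the last reset of level $k$ called Algorithm \ref{alg:update} with $\ell=k$, let $e_k$ be the error of that call. Otherwise let $e_k=0$. Then $g_j=\nabla\tf(z_j)+\sum_{k\ge j}e_k$ at each active level. If $\bar J$ is the highest active level, it follows that
\begin{equation}\label{eq:G}
G_t=\nabla\tf(y_t)+\gamma\sum_{j\le\bar J}\big(\nabla\tf(y_t)-\nabla\tf(z_j)\big)+\sum_{j\le\bar J}\big(1+\gamma(\bar J-j)\big)e_j.
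\end{equation}
The level $\bar J$ changes only at a full pass, and a full pass erases all errors. So the coefficient of $e_j$ lies in $[1,2]$ and is constant during the life of $e_j$. When $e_j$ is created, apply Lemma \ref{lem:update}(c) with this coefficient to obtain $e_j',e_j'',\eta_j$. At levels that carry no sampling error, set all three to zero.

For active $j$ put
\[
U_j(x)=\gamma B(x,z_j)+\ip{e_j'}{x-z_j}+\eta_j\ \ge\ \frac\gamma2B(x,z_j),
\]
and put $U_j=0$ for inactive $j$. Define
\[
\Pi_t=\Gamma+\sum_jU_j,\qquad e''=\sum_je_j'',\qquad\zeta_j=\frac{64\beta\|e_j''\|_*^2}{\gamma L\lambda_j^2},\qquad Z_t=\sum_j\zeta_j.
\]
By Young's inequality, for every $v$,
\begin{equation}\label{eq:young}
\frac{|\ip{e_j''}v|}{\lambda_j}\le\frac{\zeta_j}4+\frac{\gamma L}{64\beta}\|v\|^2.
\end{equation}

Define $u_j$ by $\nabla r(u_j)=m_j$. Level $0$ is reset in every iteration, so $m=m_0$ in line 9. Let $u_j^-$ be the value of $u_j$ just before the reset at time $t$. The kinetic energies before and after that reset, and their mean, are
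\[
K_t^-=\frac L2\Big(\|v_t\|^2+\gamma\sum_j\|u_j^-\|^2\Big),\quad K_t^+=\frac L2\Big(\|u_0\|^2+\gamma\sum_j\|u_j\|^2\Big),\quad K_t=\frac{K_t^-+K_t^+}2.
\]
Apply \eqref{eq:N} with $v=u_0$, once with $u=v_t$ and once with each $u=u_j^-$ for $j\le\ell$. Add the results with weights $1$ and $\gamma$, and use line 6. This gives
\begin{equation}\label{eq:merge}
K_t^--K_t^+\ge\frac L{2\beta}\Big(\|v_t-u_0\|^2+\gamma\sum_{j\le\ell}\|u_j^--u_0\|^2\Big)\ge\frac{\gamma L}{4\beta}\sum_{j\le\ell}\|v_t-u_j^-\|^2.
\end{equation}
In particular $K_t^+\le K_t$ and $K_t^-\le2K_t$. The energy is
\[
\cL_t=\Pi_t(x_t)+K_t-B(x_t,y_t)+\sum_j\Big(\zeta_j-\frac{\ip{e_j''}{u_j}}{\lambda_j}\Big).
\]
We have $\cL_0=\Gamma(x_0)$. By \eqref{eq:local}, $B(x_t,y_t)\le K_t/4$. Together with \eqref{eq:young}, this gives
\begin{equation}\label{eq:lower}
\cL_t\ge\Pi_t(x_t)+\tfrac12(K_t+Z_t)\ge\Gamma(x_t)+\tfrac12(K_t+Z_t).
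\end{equation}
Let $\tau$ be the first $t$ such that $\cL_t>200\Delta$ or $t=T$. The next step shows that all $t\le\tau$ are regular, so these definitions make sense up to time $\tau$.

\medskip\noindent\emph{Step 3: the proximal step.}
Let $t<\tau$, and suppose inductively that all times up to $t$ are regular. The function $\Pi_t-h$ is an affine function plus $c\tf$ for some $c\in[1,2]$. By \eqref{eq:G}, its gradient at $y_t$ is $G_t-e''$. Hence, for $x,u\in\operatorname{dom}h$,
\begin{equation}\label{eq:model}
\Pi_t(x)-\Pi_t(u)\le\ip{G_t-e''}{x-u}+h(x)-h(u)+2B(x,y_t)-B(u,y_t).
\end{equation}
Let $v=v_{t+1}/\max\{1,\|v_{t+1}\|\}$. Take \eqref{eq:sub} with $u=x_t$, divide by $\max\{1,\|v_{t+1}\|\}$, and use the convexity of $h$. We get
\[
\ip{G_t}v+h(x_t+v)-h(x_t)\le\frac nT-L\big(\|v\|^2-\ip{m_0}v\big).
\]
By \eqref{eq:N}, the bracket is at least $\frac12\|v\|^2-\frac12\|u_0\|^2+\frac1{2\beta}\|v-u_0\|^2$. By \eqref{eq:local} and \eqref{eq:merge},
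\[
2B(x_t+v,y_t)\le\frac L{8\beta}\|v-v_t\|^2\le\frac L{4\beta}\|v-u_0\|^2+\frac{K_t^--K_t^+}2.
\]
Substituting these bounds into \eqref{eq:model} gives
\begin{equation}\label{eq:step}
\Pi_t(x_t+v)+\frac L2\Big(\|v\|^2+\gamma\sum_j\|u_j\|^2\Big)\le\Pi_t(x_t)+K_t-B(x_t,y_t)-\ip{e''}v+\frac nT.
\end{equation}
By \eqref{eq:young}, $|\ip{e''}v|\le Z_t/4+L\|v\|^2/64$. So \eqref{eq:step} and \eqref{eq:lower} imply
\[
\Gamma(x_t+v)+\tfrac L4\|v\|^2\le2\cL_t+n\le600\Delta.
\]
This forces $\|v\|<1$. Hence $v=v_{t+1}$, time $t+1$ is regular, and the left side of \eqref{eq:step} equals $\Pi_t(x_{t+1})+K_{t+1}^-$.

\medskip\noindent\emph{Step 4: the reset and the movement bound.}
Let $t<\tau$, and write $x,v,y$ for $x_{t+1},v_{t+1},y_{t+1}$. Quantities with an index $j$ refer to time $t$. At time $t+1$, level $j$ is reset with probability $\lambda_j$. Given the level drawn, the new errors are centered, and the new $z_j$ and $u_j$ do not depend on the sample. Summing Lemma \ref{lem:update}(c) over the levels, the newly created $\eta+\zeta$ has conditional expectation at most
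\[
\bar\zeta=C\beta\gamma^{-5}n/T.
\]
Using \eqref{eq:merge} and $\sum_j\lambda_j\le2$, we obtain
\begin{align*}
\E_t\cL_{t+1}\le{}&\Pi_t(x)-\sum_j\lambda_jU_j(x)-(1-2\gamma)B(x,y)+K_{t+1}^--\frac{\gamma L}{8\beta}\sum_j\lambda_j\|v-u_j\|^2\\
&+\sum_j(1-\lambda_j)\Big(\zeta_j-\frac{\ip{e_j''}{u_j}}{\lambda_j}\Big)+\bar\zeta.
\end{align*}
Insert \eqref{eq:step} and use $\gamma\le1/4$:
\[
\E_t\cL_{t+1}\le\cL_t-\cD_t+\frac nT+\bar\zeta-\sum_j\Big(\ip{e_j''}{v-u_j}+\lambda_j\zeta_j+\frac{\gamma L\lambda_j}{8\beta}\|v-u_j\|^2\Big).
\]
Each term of the last sum is nonnegative by \eqref{eq:young}. Choose $C_2$ so large that
\begin{equation}\label{eq:small}
100n/\gamma+n+T\bar\zeta\le0.005\Delta.
\end{equation}
Summing the drift inequality gives, for every $t\le T$,
\begin{equation}\label{eq:energy}
\E\cL_{t\wedge\tau}+\E\sum_{s<t\wedge\tau}\cD_s\le1.005\Delta.
\end{equation}
Since $\cL\ge0$, this proves the movement bound. Markov's inequality gives $\Pr(\tau<T)\le0.01$.

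\medskip\noindent\emph{Step 5: a large gap forces kinetic energy.}
Let $Q_t=m_0+\gamma\sum_jm_j$ be the total momentum at time $t$. Then $L\|Q_t\|_*^2\le4K_t^+$. Line 6 conserves momentum, so $Q_{t+1}=Q_t+\nabla r(v_{t+1})-m_0$. Define
\[
V_t=L\ip{Q_t}{x_t-x^*}+\sum_j\frac{U_j(x^*)+\ip{e_j''}{x^*-x_t}}{\lambda_j}-B(x^*,y_t).
\]
Keep the notation of Step 4. The point $y$ is fixed before the next level is drawn. So the divergences at the new snapshots contribute $\sum_j\gamma B(x^*,y)=B(x^*,y)$ to $\E_tV_{t+1}$, which cancels the last term of $V_{t+1}$. For the same reason $\E V_0=0$. The new $\eta$ contributes at most $T\bar\zeta$. Hence, for $t<\tau$,
\begin{align*}
\E_tV_{t+1}-V_t\le{}&\Big[\ip{L(\nabla r(v)-m_0)+e''}{x-x^*}+B(x^*,y_t)-\sum_jU_j(x^*)\Big]\\
&+L\ip{Q_t}v-\sum_j\frac{\ip{e_j''}v}{\lambda_j}+T\bar\zeta.
\end{align*}
Apply \eqref{eq:sub} and \eqref{eq:model} with $u=x^*$, and use $\Pi_t\ge\Gamma$. The square bracket is then at most
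\[
\Gamma(x^*)-\Gamma(x)+2B(x,y_t)+n/T.
\]
By \eqref{eq:local}, the bound on $Q_t$, and \eqref{eq:young},
\[
2B(x,y_t)\le\frac{K_t^-+K_{t+1}^-}2,\qquad L\ip{Q_t}v\le2K_t^++K_{t+1}^-,\qquad\sum_j\frac{|\ip{e_j''}v|}{\lambda_j}\le\frac{Z_t}4+\frac{K_{t+1}^-}{32}.
\]
These three bounds sum to at most $3K_t+Z_t+4K_{t+1}$. Write $\Gamma_t=\Gamma(x_t)$. Then \eqref{eq:Gamma}, \eqref{eq:lower} and \eqref{eq:small} give
\begin{equation}\label{eq:virial}
\Gamma_{t+1}\le V_t-\E_tV_{t+1}+8(\cL_t-\Gamma_t)+8\,\E_t(\cL_{t+1}-\Gamma_{t+1})+0.005\Delta.
\end{equation}

\medskip\noindent\emph{Step 6: the boundary term.}
Time $\tau$ is regular, and $LD^2\le C\kappa\Delta$. We have $U_j\ge0$, and $\sum_j\|e_j''\|_*/\lambda_j\le\s\sqrt{LZ_\tau}$ by Cauchy--Schwarz. So \eqref{eq:lower} gives
\[
V_\tau\ge-C\sqrt{\kappa\Delta\cL_\tau}-B(x^*,y_\tau).
\]
To bound the divergence, let $s=1/(600\sqrt\kappa)$ and $x'=x_\tau+s(x^*-x_\tau)$. Then $\|x'-x_\tau\|\le D/\sqrt\kappa\le1$, and \eqref{eq:local} gives $B(x',y_\tau)\le C\Delta$. The function $\Gamma-B(\cdot,y_\tau)$ is convex, since it is $h$ plus an affine function. Therefore
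\[
-C\Delta\le\Gamma(x')-B(x',y_\tau)\le\Gamma(x_\tau)+s\big(\Gamma(x^*)-B(x^*,y_\tau)\big),
\]
and so $B(x^*,y_\tau)\le C\sqrt\kappa\,\Delta$. By \eqref{eq:energy} and Jensen's inequality, $\E V_\tau\ge-C\sqrt\kappa\,\Delta$. This is at least $-0.005T\Delta$ when $C_1$ is large.

Now sum \eqref{eq:virial} over $t<\tau$ and take expectations. Using $\cL_0=\Gamma_0$, $\cL_t\ge\Gamma_t$ and \eqref{eq:energy}, we get
\[
17\,\E\sum_{t=1}^\tau\Gamma_t\le16\,\E\sum_{t=1}^\tau\cL_t+0.01T\Delta\le16.09\,T\Delta.
\]
Since $16.09/17<0.95$ and $\Gamma\ge F-F^*$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:run}]
We store only the current weight vector, together with a stack of the changes made since the last full pass. To recover $\bar w^{\ell+1}$ in line 5, we undo the changes made since level $\ell+1$ was last reset. Each change is undone at most once.

For each $\ell<J$, the expected number of full passes at level $\ell$ is at most $\sum_{t\ge0}\lambda_{\ell+1}(1-\lambda_{\ell+1})^t=1$. For $\ell=J$ it is $T\lambda_J=1$. So the full passes cost $\tO(nd)$ in expectation.

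A level $\ell<J$ is drawn with probability $\lambda_{\ell+1}$. For $t<\tau$, apply Lemma \ref{lem:update}(b) with $x=x_{t+1}$. The conditional expected sample size in iteration $t+1$ is then at most $C\theta^{-2}\gamma^{-1}(\cD_t+n/T)$. By Lemma \ref{lem:key}, the expected total up to time $\tau$ is at most
\[
C\theta^{-2}\gamma^{-1}\Delta=\tO\big(\beta(n+T\sqrt d)\big).
\]
All other operations cost $\tO(d)$ per iteration. By Lemma \ref{lem:sampler}, the expected time until $\tau$ or the first failure is $\tO(\beta d(n+\sqrt{d\kappa}))$. Let the budget be $100$ times this bound.

Consider four events: the sampler fails, $\tau<T$, the time just bounded exceeds the budget, and $\frac1T\sum_{t=1}^\tau(F(x_t)-F^*)>0.99\Delta$. The first three have probability at most $0.01$ each. The last has probability at most $0.95/0.99<0.96$. If none of them occurs, the output is $0.99\Delta$-accurate by convexity.
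\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:convex} and \ref{thm:strong}]
Assume $\epsilon<\Delta$, since otherwise $x_0$ is already $\epsilon$-accurate. Let $\Delta_k=0.99^k\Delta$, and let $k_0$ be the first index with $\Delta_{k_0}\le\epsilon$. In stage $k<k_0$, make $\mathcal O(\log(2k_0/\delta))$ independent runs from the current point with gap bound $\Delta_k$, and keep the output with the smallest value of $F$. By Theorem \ref{thm:run}, all stages succeed with probability at least $1-\delta$.

In Theorem \ref{thm:convex}, the same $D$ is valid in every stage, so $\kappa\le1+\beta D^2(1+\Lambda/\epsilon)$. In Theorem \ref{thm:strong}, stage $k$ uses $D^2=2\Delta_k/\sigma$, so $\kappa\le1+2\beta(\Lambda+\Delta)/\sigma$.
\end{proof}

\section{Proofs of the results in Section \ref{sec:games}}

\begin{proof}[Proof of Theorem \ref{thm:game}]
\emph{Soft maxima.} Let $0<\varepsilon\le\min\{1,N\}$, and let $b'\in\R^n$ be arbitrary. We first minimize
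\[
\Phi(x)=N\ln\sum_i\exp\big((\ip{a_i}x-b_i')/N\big)
\]
over $X$ to accuracy $\varepsilon$. Let $\bar x$ be the given point of $X$, and consider
\[
F(x,s)=\sum_iN\exp\big((\ip{a_i}x-b_i'-s)/N\big)+s-N,\qquad x\in X,\quad|s-\Phi(\bar x)|\le2.
\]
For fixed $x$, the minimum over $s$ equals $\Phi(x)$ and is attained at $s=\Phi(x)$. This value of $s$ is feasible because $\Phi$ is $1$-Lipschitz.

Give $(x,s)$ the norm $\frac{\sqrt2}N(\|x\|^2+s^2)^{1/2}$. It satisfies Assumption \ref{ass:norm} with the same $\beta$. The rows $(a_i,-1)/N$ have dual norm at most one, and the losses are multiples of $e^u$, so Assumption \ref{ass:loss} holds. The subproblem splits into one over $X$ and a scalar one, so Assumption \ref{ass:sub} holds. Starting from $(\bar x,\Phi(\bar x))$, Assumption \ref{ass:data} holds with
\[
\Delta=2,\qquad\Lambda=N,\qquad D=7/N.
\]
We have $D\sqrt{1+\Lambda/\varepsilon}\le10/\varepsilon$. By Theorem \ref{thm:convex}, we find an $\varepsilon$-accurate minimizer of $\Phi$ in time $\tO(\beta^{3/2}(nd+d^{3/2}/\varepsilon))$.

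\emph{Both strategies.} We use the extraction scheme of \cite{CJOS25} and include its short proof. Let $\val$ be the value of \eqref{eq:game}, let $\mu_0$ be uniform, and let $N_k=2^k\varepsilon$. Put
\[
H_0(x,\mu)=\ip\mu{Ax-b}-\varepsilon\KL(\mu\|\mu_0).
\]
Given $H_k$, let $x^k$ be an $\varepsilon$-accurate minimizer over $X$ of $\Phi_k=\max_\mu H_k(\cdot,\mu)$. Let $\mu_{k+1}$ maximize $H_k(x^k,\cdot)$, and put
\[
H_{k+1}(x,\mu)=H_k(x,\mu)-N_k\KL(\mu\|\mu_{k+1}).
\]
The total entropy coefficient in $H_k$ is $N_k$. So $\Phi_k$ is a soft maximum at temperature $N_k$, the vector $\mu_{k+1}$ is computable in time $\mathcal O(nd)$, and
\[
H_k(x^k,\mu)=\Phi_k(x^k)-N_k\KL(\mu\|\mu_{k+1}).
\]

Let $\val_k$ be the saddle value of $H_k$, and let $\mu_k^*$ be its maximin strategy. Then $H_k(x^k,\mu_k^*)\ge\val_k$ and $\Phi_k(x^k)\le\val_k+\varepsilon$. Hence $N_k\KL(\mu_k^*\|\mu_{k+1})\le\varepsilon$, and so $\val_{k+1}\ge\val_k-\varepsilon$. It follows that
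\[
\min_{x\in X}\ip{\mu_k^*}{Ax-b}\ge\val_k\ge\val-\varepsilon(k+\ln n).
\]
Take $k=\lceil\log_2(8/\varepsilon^2)\rceil$. Pinsker's inequality gives $\|\mu_k^*-\mu_{k+1}\|_1\le\varepsilon/2$, and $\|Ax-b\|_\infty\le2$ on $X$. On the primal side,
\[
\max_i\,(Ax^0-b)_i\le\Phi_0(x^0)+\varepsilon\ln n\le\val+\varepsilon(1+\ln n).
\]
So $(x^0,\mu_{k+1})$ has duality gap at most $\varepsilon(k+2+2\ln n)$. For $\epsilon\le1$, take $\varepsilon=\epsilon/(C\ln(2n/\epsilon))$ and divide the failure probability among the $k+1$ calls.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:simplex}]
We may assume $L=1$, $\varepsilon\le1$ and $\min_jg_j=0$. Call $\max_{u\in\cS_d}\ip{g+\nabla r(x-c)}{x-u}$ the residual of $x$. Write $t^{[a]}=\operatorname{sgn}(t)|t|^a$, so that $\nabla r(v)_j=\|v\|_p^{2-p}v_j^{[p-1]}$. For $0<\alpha\le2$ and $0\le s\le\alpha$, let
\[
x_j(\alpha,s)=\Big(c_j+\big((s-g_j)/\alpha\big)^{[q-1]}\Big)_+.
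\]
Each coordinate is nondecreasing and $(q/\alpha)$-Lipschitz in $s$, and it vanishes if $g_j\ge4$. The sum of the coordinates is at most $1$ at $s=0$ and at least $1$ at $s=\alpha$. Where the sum equals $1$, the optimality conditions show that we obtain the minimizer $x(\alpha)$ of $\ip gx+\frac\alpha p\|x-c\|_p^p$ over $\cS_d$. The residual of $x(\alpha)$ is at most $2|\chi(\alpha)|$, where
\[
\chi(\alpha)=\alpha-\|x(\alpha)-c\|_p^{2-p}.
\]

Bisection in $s$, followed by normalization, computes a point of $\cS_d$ within $\ell_1$ distance $(\varepsilon/100)^q$ of $x(\alpha)$ in time $\tO(d)$. The map $t\mapsto t^{[p-1]}$ is H\"older with exponent $1/(q-1)$ and constant $2$, and $2-p\ge1/2$. So this error changes $\chi$ and the residual by at most $\varepsilon/10$.

The objective defining $x(\alpha)$ is $\alpha(p-1)$-strongly convex on $\cS_d$ in the Euclidean norm. So $x(\alpha)$ is Lipschitz on $[\varepsilon/8,2]$, and $\chi$ is $\frac12$-H\"older there, with constants polynomial in $d/\varepsilon$. Also $\chi(2)\ge0$ and $\chi(\varepsilon/8)\le\varepsilon/8$. Hence either $|\chi(\varepsilon/8)|\le\varepsilon/8$, or $\chi$ changes sign on this interval. In both cases, $\mathcal O(\log(2d/\varepsilon))$ bisection steps in $\alpha$ reach a computed value $|\chi|\le\varepsilon/4$. The residual of the computed point is then at most $\varepsilon$.
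\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:zero} and \ref{cor:margin}]
For a zero-sum game, exchange the players if necessary so that $d\le n$. In the norm of Lemma \ref{lem:simplex}, the simplex lies in the unit ball, $\beta=q-1$, and $\|a_i\|_*\le d^{1/q}\le3$. Apply Theorem \ref{thm:game} to $A/3$ with accuracy $\epsilon/3$. For maximum margin, apply Theorem \ref{thm:game} to $-A$ in the Euclidean norm.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:linear}]
Scale $b\ne0$ so that $\|b\|_2=1/K$. Then $\|M^{-1}b\|_1\le\sqrt d$. Let $U$ be the orthogonal Hadamard matrix times a diagonal matrix of random signs \cite{AC09}. The matrix $A=\sqrt d\,UM$ is computed in time $\tO(d^2)$. The columns of $M$ have Euclidean norm at most one, so by Hoeffding's inequality all entries of $A$ are $\mathcal O(\sqrt{\log d})$ with high probability.

The problem $\min_{\|z\|_1\le1}\|Az-Ub\|_\infty$ has value zero. It is a $2d\times2d$ zero-sum game with entries $\pm(\pm A_{ij}-(Ub)_i)$. If $z$ has value at most $1/(2K\sqrt d)$, then $x=\sqrt d\,z$ satisfies
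\[
\|Mx-b\|_2\le\sqrt d\,\|Az-Ub\|_\infty\le\tfrac12\|b\|_2.
\]
Rescaling the entries to $[-1,1]$ gives the stated accuracy.
\end{proof}

\end{document}
```

One correction: in the first sentence of Step 6 in Appendix C, `\s\sqrt{LZ_\tau}` should read `\sqrt{LZ_\tau}`.
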